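# Almost Global 3D Directed Formation Control of Generic Shapes using Local Bearings, One Distance and One Distance Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a 3D formation controller for single-integrator agents on acyclic leader-follower graphs in which every agent after the third senses three neighbors. The graph need not be triangulated. The control laws are static, bounded and discontinuous, and they require neither communication nor aligned frames. We assume that each of these agents forms a nondegenerate tetrahedron with its neighbors in the desired shape. The agent then needs only its three bearings, unless its desired position lies on the right circular cylinder through its neighbors. For a generic shape, the whole team therefore measures only one distance and one ratio of distances in addition to bearings. With suitably chosen parameters and gains, the desired shape is locally exponentially stable, and almost every trajectory converges to it exponentially with no collision between any two agents. We also prove that the exception is sharp: on the cylinder, no static, coordinate-free, locally Lipschitz bearing-only law gives exponential stability.

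## I. Introduction

Formation controllers are usually classified by what the agents sense and regulate [1]. Bearing-based methods need only a camera, but they rely on frames that are aligned or are synchronized through relative orientation measurements [2]. Coordinate-free methods avoid this requirement. Their main difficulty is to secure convergence to the correct shape from distant initial conditions.

Several designs overcome this difficulty with richer information. Relative positions yield global convergence of directed 3D formations in [3], and of planar formations on non-triangulated graphs in [4]. The almost global result of [5] covers any connected graph, but it is planar and uses communication. In 3D, the dihedral-angle controller of [6] uses relative positions and is local. The direction-only controllers of [7] use the least sensing, and their guarantees are local as well.

The closest work is that of Mirzaeedodangeh, Mehdifar and Dimarogonas [9], who extended the bipolar design of [8] to 3D. Their Theorem 1 states almost global asymptotic stability, without collisions between neighbors, on triangulated acyclic graphs. Besides bearings and one distance, their $n$ agents measure $2n-5$ ratios of distances. Obtaining such ratios from an image requires prior knowledge about the sizes of the observed objects [10].

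Removing the ratios meets a classical obstacle. Locating a camera from its bearings to three known points is the perspective-three-point problem. It has up to four solutions on the same side of the points, and it is singular on the so-called danger cylinder [11], [12]. The resulting false minima are well known in visual servoing [13]. In fact, every static coordinate-free law that stops at the desired position also stops at the false ones.

In this work we show that the false equilibria can all be made unstable and that the true one can be reached almost globally. Compared with [9, Theorem 1]:

- the number of measured ratios drops from $2n-5$ to one for generic shapes;
- the triangulation assumption is removed;
- convergence is exponential, and for almost all initial conditions no two agents collide, whether or not they are neighbors.

We also determine exactly which agents can do without ratios when exponential stability is required of static, coordinate-free laws that are Lipschitz near the desired shape. The price is that our parameters and gains must be chosen in a prescribed order, whereas [9] allows arbitrary positive gains. To our knowledge, this is the first almost global result for these 3D formations in which all agents after the third use static feedback of local bearings alone.

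The hierarchy of agents and the dihedral coordinate are taken from [9]. The analysis uses three standard tools: a saddle-node unfolding [14], a volume argument in the spirit of [15], and invariant cones [16].

## II. Problem Formulation

Consider $n\ge4$ agents with dynamics
$$\dot p_i=u_i,\qquad p_i,u_i\in\mathbb R^3. \tag{1}$$
Let $\mathcal N_l$ be the set of agents sensed by agent $l$. For $i\in\mathcal N_l$, write $d_{li}=\|p_i-p_l\|$ and $\hat v_{li}=(p_i-p_l)/d_{li}$.

**Assumption 1.** $\mathcal N_l\subseteq\{1,\dots,l-1\}$ and $|\mathcal N_l|=\min\{l-1,3\}$ for all $l$.

This is Assumption 1 of [9] without the condition that the neighbors of an agent sense one another. Agents $l\ge4$ are called *ordinary followers*. Let $p^*$ be a desired configuration. A star will denote a value at $p^*$.

**Assumption 2.** The points $p_1^*,p_2^*,p_3^*$ are not collinear. For $l\ge4$, the four points $p_l^*$ and $p_i^*$, $i\in\mathcal N_l$, are not coplanar.

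The objective is convergence to
$$\mathcal T=\{(\mathcal Rp_i^*+t_0)_{i=1}^n:\ \mathcal R\in SO(3),\ t_0\in\mathbb R^3\}. \tag{2}$$
On $\mathcal T$, all distances and signed volumes have their desired values.

A law is *static* if it depends only on the current measurements. It is *coordinate-free* if rotating the measured bearings by $\mathcal R\in SO(3)$ rotates the input by $\mathcal R$. Such a law can be evaluated in any right-handed local frame.

An ordinary follower is *regular* if the orthogonal projection of $p_l^*$ onto the plane of its neighbors is not on their circumcircle, that is, if $p_l^*$ is off the danger cylinder. For $p^*$ outside a proper algebraic set, Assumption 2 holds and all ordinary followers are regular.

## III. Base-Angle Coordinate System

Fix an ordinary follower. Denote its position by $x$ and those of its neighbors by $a_1,a_2,a_3$. Put
$$r_i=\|a_i-x\|,\qquad \rho_i=1/r_i,\qquad b_i=\rho_i(a_i-x),\qquad c_{ij}=b_i^\top b_j .$$
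Label the neighbors so that $r_3^*\ge r_1^*,r_2^*$. The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$.

### A. Coordinates and Basis Vectors

Call the line $a_1a_2$ the *axis*. Let $d=\|a_1-a_2\|$, and let $h$ and $h_3$ be the distances of $x$ and $a_3$ from the axis. Let $\beta_1,\beta_2,\xi$ be the angles of the triangle $a_1a_2x$ at $a_1,a_2,x$. The follower measures neither $\beta_1$ nor $\beta_2$, but it does measure
$$\Sigma:=\beta_1+\beta_2=\pi-\xi .$$

Set $m=\pm\, b_1\times b_2/\sin\xi$, with the sign fixed so that $m^\top b_3<0$ at $p^*$. Let $\varphi$ be the angle about the axis from $a_3$ to $x$, increasing along $m$. The *upper side* $0<\varphi<\pi$ is then recognized by $m^\top b_3<0$. The rest is the *lower side*. Define
$$z=\Big(\ln\tan\frac{\beta_1}2,\ \ln\tan\frac{\beta_2}2,\ \varphi\Big), \tag{3}$$
and let $F$ be the invertible matrix given by
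$$FW=-\frac{W_2b_1+W_1b_2}{\sin\xi}+W_3m,\qquad W\in\mathbb R^3. \tag{4}$$
A prime denotes differentiation with respect to $\tau$, where $d\tau=dt/h$.

**Lemma 1.** If $\dot x=FW$ and $\|\dot a_i\|\le w$ for all $i$, then
$$z'=W+e,\qquad \|e\|\le Cw\Big[\frac{r_1+r_2}{d}+\frac{h}{h_3}\,\frac{\|a_3-a_1\|+\|a_3-a_2\|}{d}\Big], \tag{5}$$
where $C$ is an absolute constant. Moreover,
$$\Sigma'=(W_1+\tilde e_1)\sin\beta_1+(W_2+\tilde e_2)\sin\beta_2,\qquad|\tilde e_i|\le w. \tag{6}$$

*Proof.* Put $n_1=(b_2-c_{12}b_1)/\sin\xi$ and $n_2=(b_1-c_{12}b_2)/\sin\xi$. Then $\nabla_x\beta_i=-\rho_in_i$, $\nabla_x\varphi=m/h$ and $n_i^\top FW=-W_i$. Since $dz_i=d\beta_i/\sin\beta_i$ and $h=r_i\sin\beta_i$, we get $\partial z/\partial x=F^{-1}/h$.

The motion of the neighbors changes $\beta_i$ at a rate of at most $w(\rho_i+2/d)$. The motion of $a_1,a_2$ turns the half-plane through a point $q$, at distance $h_q$ from the axis, at a rate of at most $w(\|q-a_1\|+\|q-a_2\|)/(d\,h_q)$. The motion of $a_3$ turns its own half-plane at a rate of at most $w/h_3$. These bounds give (5). Equation (6) follows from $\dot\xi=\sum_{i=1}^2\rho_in_i^\top(\dot x-\dot a_i)$. ∎

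### B. Desired Formation Characterization

Let $c=(c_{13},c_{23},c_{12})$. With the neighbors at rest, the law of cosines gives $\dot c=J(\rho)\dot r$, where
$$J(\rho)=\begin{bmatrix}R_1&0&P_1\\0&R_2&P_2\\S_1&S_2&0\end{bmatrix}, \tag{7}$$
$$P_i=\rho_i-c_{i3}\rho_3,\quad R_i=\rho_3-c_{i3}\rho_i,\quad S_1=\rho_2-c_{12}\rho_1,\quad S_2=\rho_1-c_{12}\rho_2 .$$
From now on $J$ is evaluated at $c=c^*$, so it is linear in $\rho$.

Place the neighbors at their desired positions. A *twin* is a point $x\ne x^*$ on the upper side with $c=c^*$. The bearings at a twin are a rotated copy of the desired ones. The next lemma is classical [11], [12], and we include a short proof.

**Lemma 2.** The matrix $J(\rho^*)$ is invertible if and only if the follower is regular. There are finitely many twins, and at none of them is $\rho$ parallel to $\rho^*$.

*Proof.* With $t_{ij}=(a_i-x)^\top(a_i-a_j)$, we have $\rho_j-c_{ij}\rho_i=\rho_i^2\rho_jt_{ij}$. Hence $\det J$ is a nonzero multiple of $t_{12}t_{23}t_{31}+t_{21}t_{32}t_{13}$.

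Take the circumcenter as the origin, and let $\bar x$ be the projection of $x$. Then $t_{ij}=\frac12\|a_i-a_j\|^2+\bar x^\top(a_j-a_i)$. The sum is therefore a positive constant plus a quadratic form in $\bar x$, and it vanishes at the three vertices. So it is a positive multiple of $\|a_1\|^2-\|\bar x\|^2$, the case of right triangles following by continuity.

The distances of a twin solve $r_i^2+r_j^2-2c_{ij}^*r_ir_j=\|a_i-a_j\|^2$. A nonzero complex common zero of the three left sides would force a signed sum of the angles $\arccos c^*_{ij}$ to lie in $2\pi\mathbb Z$. This is impossible for noncoplanar bearings. Thus the system has no solution at infinity, and its solution set is finite. Finally, a positive solution parallel to $r^*$ equals $r^*$. ∎

## IV. Proposed Controller

### A. Formation Errors

Let the follower be regular. For the desired triangle, the map $z\mapsto c$ has a local inverse $Z$ with $Z(c^*)=z^*$. On the upper side, for $c$ near $c^*$, define the measurable error
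$$y=Z(c)-z^*. \tag{8}$$
Elsewhere we put $\|y\|=\infty$. This error vanishes at $x^*$ and at every twin. It obeys
$$\dot y=M(y,\rho)W+O(w\|\rho\|), \tag{9}$$
where $M$ is smooth in $y$ and linear in $\rho$. The matrix $M(\rho):=M(0,\rho)$ equals $J(\rho)$ up to fixed invertible factors on both sides, and $M(\rho^*)=I/h^*$.

A twin gives the same measurement as $x^*$, but the measurement responds differently to motion there. The next lemma exploits this. The vectors $\rho=\mathbf e_i$ describe a follower very close to neighbor $i$, and they will serve to exclude collisions.

**Lemma 3.** After exchanging the labels 1 and 2 if necessary, there are vectors $k_1,k_2$ and row vectors $N_1,N_2$ such that
$$L(\rho)=N_1M(\rho)k_1,\qquad Q(\rho)=\det\big[N_iM(\rho)k_j\big]_{i,j=1,2}$$
satisfy:

(a) $L(\rho^*)<0<Q(\rho^*)$;

(b) at each twin, $L(\rho)>0$ or $Q(\rho)<0$;

(c) $L(\mathbf e_2)>0$, $L(\mathbf e_3)>0$, $L(\mathbf e_1)<0$ and $Q(\mathbf e_1)<0$.

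*Proof.* We may replace $M$ by $J$. Our labeling gives $P_1^*,P_2^*>0$. The linear form $f=P_1^*P_2-P_2^*P_1$ satisfies $f(\mathbf e_1)<0<f(\mathbf e_2)$. Exchanging the labels reverses the sign of $f(\mathbf e_3)$, so we may assume $f(\mathbf e_3)\ge0$. The kernel of $f$ is spanned by $\rho^*$ and $\bar\rho=(c_{13}^*,c_{23}^*,1)$. These are independent because $P_1(\bar\rho)=0$.

For $v=(v_1,v_2,0)$, put
$$S(\rho)=S_1v_1+S_2v_2,\qquad R(\rho)=-P_2^*R_1v_1+P_1^*R_2v_2 .$$
As linear forms in $v$, $S(\rho^*)$ and $R(\rho^*)$ are independent, since otherwise $J(\rho^*)$ would have a left null vector.

Suppose that $S(\rho^*)R(\bar\rho)=S(\bar\rho)R(\rho^*)$ for all $v$. By unique factorization, $S(\bar\rho)=\lambda S(\rho^*)$ and $R(\bar\rho)=\lambda R(\rho^*)$ for some constant $\lambda$. Then $S_1$, $S_2$ and $R_1$ vanish at $\bar\rho-\lambda\rho^*$. This forces $\bar\rho=\lambda\rho^*$, a contradiction.

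We can therefore fix $v$ near $(1,1,0)$ for which that equality fails. For such $v$, the form $S$ is positive on the closed positive octant, except on the $\mathbf e_3$ axis. Put $\lambda_0=R(\rho^*)/S(\rho^*)$ and $H=R-\lambda_0S$. Then $H(\rho^*)=0\ne H(\bar\rho)$.

Take $s_1,s_2$ with the sign of $H(\bar\rho)$ and with $|s_2|\ll|s_1|\ll1$. Set
$$k_1=\mathbf e_3+s_1v,\quad k_2=v,\quad N_1=(-P_2^*,P_1^*,-\lambda_0),\quad N_2=(-s_2,0,1).$$
Direct computation gives
$$L=f+s_1H,\qquad Q=f\,(S-s_2v_1R_1)+s_2HP_1 .$$

Let $\rho$ be one of the finitely many vectors in (b) and (c).

- If $f(\rho)>0$, then $L(\rho)>0$.
- If $f(\rho)<0$, then $\rho\neq\mathbf e_3$, so $L(\rho)<0$ and $Q(\rho)<0$.
- If $f(\rho)=0$, write $\rho=\lambda_1\rho^*+\lambda_2\bar\rho$ with $\lambda_2\ne0$. For $\lambda_2>0$ we get $L(\rho)>0$. For $\lambda_2<0$, the condition $\rho_3\ge0$ gives $|\lambda_2|\le\lambda_1\rho_3^*\le\lambda_1\rho_1^*$. Hence $Q(\rho)=s_2H(\bar\rho)\lambda_1\lambda_2P_1^*<0$. Also $\rho_1>0$, so this last case does not occur for $\mathbf e_3$.

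This proves (b) and (c). At $\rho^*$, the first row of $[N_iJk_j]$ is zero and $N_2Jk_1\ne0$. Since $J(\rho^*)$ is invertible, a small change of $N_1$ gives that row any small value. Choose its second entry so that $Q(\rho^*)>0$, and then its first entry negative and much smaller in size. This gives (a) and preserves the strict inequalities in (b) and (c). ∎

Let $\zeta_i=-F^{-1}b_i$, evaluated at the desired bearings. Thus $\zeta_1=\sin\xi^*\,\mathbf e_2$ and $\zeta_2=\sin\xi^*\,\mathbf e_1$. Motion along $b_i$ leaves $b_i$ unchanged, so $M(\mathbf e_i)\zeta_i=0$. By (c), $k_1$ is parallel to no $\zeta_i$, and $\zeta_1\notin E:=\operatorname{span}(k_1,k_2)$.

Choose $g=(g_1,g_2,1)$ with $g_1,g_2>0$ such that $g$ and $\zeta_1$ lie strictly on the same side of $E$, and such that each $(g,k_1,\zeta_i)$ is a basis. A generic choice with $g_2$ large will do. Let $\ell$ be the linear form with $\ell|_E=0$ and $\ell(g)=1$, so that $\ell(\zeta_1)>0$. For $\varepsilon,\mu>0$, define
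$$K=k_1N_1+\varepsilon k_2N_2,\qquad \psi(y)=\|y\|^2-\mu\,\ell(y). \tag{10}$$
The restriction of $KM(\rho)$ to $E$ has trace $L(\rho)+O(\varepsilon)$ and determinant $\varepsilon Q(\rho)$. For small $\varepsilon$, therefore, $K|_E$ is Hurwitz, while $KM(\rho)$ has a positive eigenvalue at every twin and at every $\mathbf e_i$.

### B. Proposed Control Law and Stability Analysis

We propose
$$u_1=0,\qquad u_2=\kappa_2\frac{d_{21}-d_{21}^*}{d_{21}+d_{21}^*}\,\hat v_{21}, \tag{11a}$$
$$u_l=\kappa_l\frac{q_l-p_l}{\sum_{i\in\mathcal N_l}d_{li}}\qquad\text{for } l=3\text{ and for nonregular followers}, \tag{11b}$$
$$u_l=\kappa_lFW\qquad\text{for regular followers}. \tag{11c}$$

In (11b), $q_3=p_1+\alpha_1(p_2-p_1)+\alpha_2d_{21}\hat n$, where $\hat n$ is the unit normal to the line $p_1p_2$ that points toward $p_3$. For $l\ge4$,
$$q_l=a_1+\alpha_1(a_2-a_1)+\alpha_2(a_3-a_1)+\alpha_3\,d\,\hat n,$$
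where $\hat n$ is the oriented unit normal of the neighbors' triangle. The constants $\alpha_j$ of each agent are chosen so that $q_l=p_l^*$ at $p^*$. This is point tracking as in [4], normalized so that bearings and ratios suffice to evaluate it.

In (11c),
$$W=\begin{cases}\big(G^+(\Sigma),1\big)+\chi(y)\,\big(\psi(y)g+Ky-g\big)&\text{on the upper side},\\ \big(G^-(\Sigma),1\big)&\text{on the lower side},\end{cases} \tag{12}$$
and $u_l=0$ on the axis. The smooth cutoff $\chi\in[0,1]$ equals 1 for $\|y\|\le\eta_0$. It vanishes outside the *trap* $\{\|y\|\le2\eta_0\}$.

Fix $\Sigma^*<\Sigma_1<\Sigma_2<\pi$ with $\Sigma_2>5\pi/6$. The functions $G^\pm$ are
$$G^+=\begin{cases}(\Lambda,\Lambda)&\Sigma\le\delta\\(\Lambda,0)&2\delta\le\Sigma\le\beta_1^\circ\\(0,\Lambda)&\beta_1^\circ+\delta\le\Sigma\le\Sigma^\circ-\delta\\(g_1,g_2)&\Sigma^\circ\le\Sigma\le\Sigma_1\\-\sin\Sigma\,(1,1)&\Sigma\ge\Sigma_2,\end{cases}\qquad G^-=\begin{cases}(\Lambda,\Lambda)&\Sigma\le\delta\\-\Lambda\sin\Sigma\,(1,1)&\Sigma\ge2\delta.\end{cases}$$
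Each gap is bridged by a smooth convex combination of the two adjacent expressions. The angles $\beta_i^\circ$ and $\Sigma^\circ=\beta_1^\circ+\beta_2^\circ$ belong to an *entry point* $z^\circ=z^*-\varphi^*g+O(\eta_0)$, constructed in Appendix II-C. For small $\eta_0$, the trap lies in $\Sigma^\circ<\Sigma<\Sigma_1$.

Law (11c) uses only bearings and is coordinate-free. It is also bounded. Indeed, $\|FW\|\le\Lambda/\sin(\xi/2)+1$ for $\Sigma\le\delta$, and $\|FW\|\le2\Lambda+1$ for $\Sigma\ge\Sigma_2$.

**Remark 1.** Outside the trap, the follower circles the axis. On the lower side it approaches the segment $a_1a_2$, where both unknown angles $\beta_i$ are nearly zero. On the upper side it raises them one after the other, so that their measured sum reveals each of them. This brings it to $z^\circ$ and then to $x^*$. The trap holds it at $x^*$ and releases almost every solution at a twin.

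The parameters are chosen in the order
$$\eta_0,\ \eta_1,\ \eta_2,\ \varepsilon,\ \eta_3,\ \eta_4,\ \mu,\ \delta,\ 1/\Lambda,\ w, \tag{13}$$
each sufficiently small given the preceding ones. They depend only on the follower's desired tetrahedron. The radii $\eta_1,\dots,\eta_4$ appear only in the analysis, and $z^\circ$ is fixed after $\mu$.

**Proposition 1.** Consider a regular follower with law (11c), $\kappa_l=1$ and parameters (13). If its neighbors rest at their desired positions, then $x^*$ is an equilibrium with Hurwitz linearization.

Suppose instead that the neighbors move piecewise smoothly with speeds at most $w$ and are never collinear. Suppose also that they converge exponentially to a congruent copy of their desired triangle, with exponentially decaying velocities. Then, for almost every $x(0)$, the solution exists for all $t\ge0$, avoids the axis and $a_3$, and crosses the neighbors' plane only transversally. It converges exponentially to the desired position relative to the limit triangle.

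*Proof.* See Appendix II. ∎

The main results are the following two theorems.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\bar u>0$. There are parameters and gains for which the static, coordinate-free protocol (11), in which every regular follower measures bearings only, has the following properties.

(i) $\|u_i\|\le\bar u$ for all $i$.

(ii) $\mathcal T$ is a locally exponentially stable set of equilibria.

(iii) For almost every $p(0)\in\mathbb R^{3n}$, the solution exists uniquely for all $t\ge0$ and converges exponentially to a point of $\mathcal T$. At no time are three agents collinear. In particular, no two agents collide.

*Proof.* Each law satisfies $\|u_l\|\le\kappa_lU_l$ for a constant $U_l$. Choose the gains in increasing order of $l$ so that
$$\kappa_lw_l\ge\max_{i\in\mathcal N_l}\kappa_iU_i$$
for each regular follower, where $w_l$ is its value of $w$. Multiplying all gains by one small factor preserves these inequalities and gives (i).

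The closed loop is smooth near $\mathcal T$, and its Jacobian on $\mathcal T$ is block triangular. The blocks of agents 1, 2 and 3 have three, two and one zero eigenvalues, respectively. All other eigenvalues have negative real parts, by (11a), (11b) and Proposition 1. The six-dimensional manifold of equilibria $\mathcal T$ is thus a center manifold, and it attracts exponentially [17]. The constants are uniform by invariance under rigid motions. This proves (ii).

For (iii), we use induction on the agents. Let the first three start noncollinear. Agent 2 moves on a fixed line, and $d_{21}$ tends to $d_{21}^*$ monotonically and exponentially. Agent 3 stays in a fixed plane. Its distance $h$ from that line obeys $\dot h=\kappa_3(\alpha_2d_{21}-h)/(d_{31}+d_{32})$ with $\alpha_2>0$, so $h$ stays positive.

For any agent using (11b),
$$\frac{d}{dt}\|p_l-q_l\|\le-\kappa_l\frac{\|p_l-q_l\|}{\sum_id_{li}}+\|\dot q_l\| .$$
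If the earlier agents satisfy (iii), then $\dot q_l$ is locally bounded and decays exponentially. Hence $p_l-q_l$ is bounded, so the $d_{li}$ are bounded, and so $p_l-q_l\to0$ exponentially.

Now let $l\geq4$, and fix initial positions of agents $1,\dots,l-1$ for which (iii) holds. Agent $l$ converges exponentially to its desired position for almost every $p_l(0)$. This follows from the preceding estimate if it is nonregular, and from Proposition 1 after rescaling time if it is regular. By Lemma 4 in Appendix I, with $\nu=2$ and $\theta=0$, almost every such solution also avoids all the moving lines through two earlier agents. These properties define a Borel set of initial conditions, so Fubini's theorem completes the induction step. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that static, coordinate-free laws, locally Lipschitz near the desired measurements, make $\mathcal T$ a locally exponentially stable set of equilibria. Then every agent $l\ge2$ that measures only bearings is a regular ordinary follower.

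*Proof.* The first $l$ agents form an autonomous system whose target set $\mathcal T_l$ is locally exponentially stable. Near $\mathcal T_l$, the distance to it halves within a fixed time. During that time the speed grows by at most a fixed factor, by the Lipschitz property. Hence $\operatorname{dist}(p,\mathcal T_l)\le C\|u(p)\|$.

Suppose that agent $l$ is not a regular ordinary follower. We choose a direction along which the inner products of its bearings are stationary. For $l=2$, take $\hat v_{21}$. For $l=3$, take the tangent to the circumcircle of the first three agents. For $l\ge4$, such a direction exists by Lemma 2.

Starting from $p^*$, displace agent $l$ alone by $s$ in this direction. This is not an infinitesimal rigid motion, so $\operatorname{dist}(p,\mathcal T_l)\ge s/C$. The desired bearings are linearly independent, so the new bearings are within $O(s^2)$ of a rotated copy of them. Thus $\|u(p)\|=O(s^2)$, which is a contradiction as $s\to0$. ∎

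**Remark 2.** If a bearing-only follower has a twin, no static coordinate-free law can replace "almost every" by "every" in Theorem 1, because the twin is an equilibrium. Our collision guarantee is also an almost-everywhere statement, and it provides no uniform clearance. We give no numerical values for (13), and the convergence rate may be small.

## V. Examples

Let a follower's desired bearings satisfy $c^*_{ij}=\bar c\in(\frac12,1)$, with $r^*=(1,1,1)$. Its neighbors form an equilateral triangle. The distances $(2\bar c-1,1,1)$ and their permutations give three twins. The desired position projects to the circumcenter, so the follower is regular. Proposition 1 therefore selects the correct one of four indistinguishable positions from almost every initial position.

Next, consider a regular octahedron with opposite pairs $(1,5)$, $(2,3)$ and $(4,6)$. Use the graph simulated in [9], where $\mathcal N_4=\{1,2,3\}$, $\mathcal N_5=\{2,3,4\}$ and $\mathcal N_6=\{3,4,5\}$. Agents 4 and 5 project to the circumcenters of their neighbors, so they need bearings only. Agent 6 projects onto the circumcircle of the face $345$. It uses (11b), and Theorem 2 shows that bearings alone would not suffice within the class of laws considered there.

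## VI. Conclusion

For generic shapes, static feedback of local bearings, one distance and one ratio gives almost global, collision-free and exponential convergence of 3D formations on every graph satisfying Assumption 1. The danger cylinder is the exact obstruction to bearing-only exponential stabilization of an ordinary follower by static, coordinate-free, locally Lipschitz laws. Explicit tuning rules, continuous control laws and moving leaders remain to be studied.

## Appendix I. Null Sets of Initial Conditions

Fix the motion of the neighbors. We follow a solution of (11c) on the maximal interval $[0,T)$ on which it avoids the axis and $a_3$, and meets the neighbors' plane only transversally and at times when their motion is smooth.

The jump of $u$ across the plane is tangent to the plane. Hence solutions are unique in both time directions, and crossings preserve volume. The map $x(0)\mapsto x(t)$ is therefore injective, with Jacobian determinant $D(t)=\exp\int_0^t\operatorname{div}u$. In particular, preimages of null sets are null. The same holds for the locally Lipschitz field (11b) with $l\geq4$.

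**Lemma 4.** Let $\mathcal Z\subset\mathbb R\times\mathbb R^3$ be a compact set whose $s$-neighborhood has volume $O(s^\nu)$, and let $0\le\theta<\nu-1$. Consider the solutions that start off $\mathcal Z$ and approach it in finite time, with $D(t)/\operatorname{dist}((t,x(t)),\mathcal Z)^\theta$ bounded away from zero. Their initial points form a null set.

*Proof.* By taking a countable union, it suffices to treat a set $\mathcal S$ of such points for which the ratio and the initial distance have a common positive lower bound. Speeds are bounded. So, for small $s$, each solution spends a time of at least $s/C$ at a distance in $[s/2,s]$ from $\mathcal Z$. A change of variables gives $\operatorname{vol}(\mathcal S)\,s^{1+\theta}=O(s^\nu)$. Let $s\to0$. ∎

**Lemma 5.** Let $A$ be a matrix with an eigenvalue of positive real part. There is $\varsigma>0$ with the following property. Let $\Omega(t)$, $t_0\le t<t_1$, be uniformly bounded convex sets on which
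$$\partial u/\partial x=\vartheta(t,x)\,(A+B(t,x)),\qquad \vartheta\ge\vartheta_0>0,\qquad\|B\|\le\varsigma .$$
Then the following sets of points $x(t_0)$ are null:

(i) those whose solutions stay in $\Omega(t)$ forever, if $t_1=\infty$;

(ii) those whose solutions stay in $\Omega(t)$ until they reach $a_i(t)$ at a time before $t_1$, if $\Omega(t)$ is a truncated cone with excluded apex $a_i(t)$ whose directions lie within $\varsigma$ of $\ker A$.

*Proof.* Split $\mathbb R^3$ into the unstable spectral subspace of $A$ and the complementary one. By convexity, the difference $\Delta=(\Delta_u,\Delta_c)$ of two solutions satisfies $\dot\Delta=\bar\vartheta(A+\bar B)\Delta$ with $\bar\vartheta\ge\vartheta_0$ and $\|\bar B\|\le\varsigma$. In adapted norms, for some $\lambda>0$,
$$\tfrac{d}{dt}\|\Delta_u\|\ge\bar\vartheta\,(2\lambda\|\Delta_u\|-C\varsigma\|\Delta\|),\qquad\tfrac{d}{dt}\|\Delta_c\|\le\bar\vartheta\,(\lambda\|\Delta_c\|+C\varsigma\|\Delta\|).$$
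For small $\varsigma$, the cone $\|\Delta_u\|>\|\Delta_c\|$ is forward invariant, and $\|\Delta_u\|$ grows exponentially in it.

In case (i), this growth contradicts boundedness. In case (ii), when the first of the two solutions reaches the apex, $\Delta$ is zero or almost parallel to $\ker A$, which is again a contradiction. So any two of the initial points satisfy $\|\Delta_u\|\le\|\Delta_c\|$. They lie on a Lipschitz graph over a proper subspace. ∎

## Appendix II. Proof of Proposition 1

Throughout, $C$ and the constants in $O(\cdot)$ are independent of the parameters (13), unless stated otherwise. *Late* means on some interval $(t_0,T)$, where $t_0$ may depend on the solution.

### A. Singular Events

By (6), $\Sigma$ increases when $\Sigma\le\delta$ and decreases when $\Sigma=\Sigma_2$. Hence $\Sigma\ge\min\{\Sigma(0),\delta\}$, and the set $\{\Sigma\le\Sigma_2\}$ is forward invariant. For $\Sigma\ge\Sigma_2$ we have $u=U(b_1+b_2)+m$ with $U\in\{1,\Lambda\}$, and so
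$$\operatorname{div}u=-2U(\rho_1+\rho_2),\qquad \dot r_1,\dot r_2\le-\tfrac32U. \tag{14}$$
It follows that $\operatorname{div}u$ is bounded along any solution that keeps away from the neighbors. It also follows that $\Sigma>\Sigma_2$ cannot hold for an infinite time.

If $T<\infty$, the limit $x(T)$ exists because the speed is bounded. Each of the following events has a null set of initial conditions.

1. *The point $x(T)$ is not a neighbor.* Then it lies on the axis, or on the plane at a break time of the neighbors' motion, or at a point of tangency. The follower's normal speed on the plane is 1. The plane's own normal velocity is affine in $x$ and is at most $w<1$ in size at $a_1$. Tangency points therefore lie on smooth two-dimensional surfaces in space-time. Lemma 4 applies to compact pieces of all these sets, with $\nu=2$ and $\theta=0$.

2. *The solution reaches $a_3$ and is outside the trap at late times.* Here $\operatorname{div}u$ is bounded, and Lemma 4 applies with $\nu=3$ and $\theta=0$.

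3. *The solution reaches $a_i$, $i\in\{1,2\}$, with $\Sigma>\Sigma_2$ throughout.* By (14), $D/r_i^{4/3}$ is bounded below, and Lemma 4 applies with $\nu=3$ and $\theta=4/3$.

Every remaining solution has $\Sigma\le\Sigma_2$ at late times and is of one of the following types:

- *type* $\infty$, if $T=\infty$;
- *type* 1 or 2, if it reaches $a_1$ or $a_2$;
- *type* 3, if it reaches $a_3$ and visits the trap arbitrarily close to $T$.

At late times $r_1,r_2\le d/\sin\Sigma_2$. The ratio $h/h_3$ tends to 0 for types 1 and 2, and to 1 for type 3. For type $\infty$, the neighbors' velocities tend to zero. By (5), $\|e\|\le Cw$ at late times in every case.

Thus $\varphi'\in[\frac12,\frac32]$ outside the trap, and the plane is crossed only with $\varphi$ increasing. We call the intervals between crossings upper and lower *half-turns*. A complete half-turn that misses the trap has $\tau$-length in $[2\pi/3,2\pi]$.

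Type 3 has finitely many half-turns, because $\varphi$ converges. For the other types $\tau\to\infty$, since $h$ is bounded for type $\infty$ and is at most a constant times $T-t$ for types 1 and 2. For these types $\Sigma\ge\delta$ at late times, since otherwise $z_1,z_2\to+\infty$.

### B. Visits to the Trap

Call $x^*$ and its twins, taken relative to the limit triangle, *point sites*. Call the three neighbors *vertex sites*. By Lemma 2 and compactness, there is a function $\omega(\eta)\ge\eta$, tending to zero with $\eta$, with the following property. At late times, $\|y\|\le\eta$ places the solution at a single site:

- at a point site $z^s$, with $\|z-z^s\|\le\omega(\eta)$; or
- at a vertex site $a_i$, with $r_i\le\omega(\eta)r_j$ for $j\ne i$.

For type $i$, the site is $a_i$. We enlarge $\omega$ by constant factors when needed.

At $a_1$, let $\alpha$ be the angle of the neighbors' triangle. Given the small ratios $r_1/r_2$ and $r_1/r_3$, the error $y$ and the triple $(z_1,\varphi,\alpha)$ determine each other smoothly. Hence $\beta_2\le\omega(\eta)$, and $(z_1,\varphi)$ is within $\omega(\eta)$ of a fixed pair $(z_1^s,\varphi^s)$. The same holds at $a_2$ with the indices exchanged.

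At $a_3$, let $z^s(t)$ be the coordinates of $a_3$ itself, so that $(z^s)'=O(w)$. Since $\partial z/\partial x=F^{-1}/h$, the vector $z-z^s$ has length comparable to $r_3/h$, and its direction is within $\omega(\eta)$ of that of $\zeta_3$.

The trap lies in the band $|\Sigma-\Sigma^*|\le C\eta_0$. On the upper side, near this band and outside the trap, we have $W=g$ and $\Sigma'\ge1/C$. Between successive visits to the trap in one half-turn, the solution therefore stays in the band, for a $\tau$-time $O(\eta_0)$. The sites are distinct points in the coordinates $(\beta_1,\beta_2,\varphi)$. Hence *all visits in one half-turn occur at the same site*.

We attach two functions $X,Y$ to each site.

- At a point site, $X=\ell(z-z^s)$ and $Y=1$.
- At $a_i$, $X=X_i(z-z^s)$, where $X_i$ is the linear form with $X_i(k_1)=X_i(\zeta_i)=0$ and $X_i(g)=1$. For $i=1,2$, this form does not involve the coordinate that diverges at $a_i$, and we put $Y=1$.
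- At $a_3$, $Y=Y_3(z-z^s)$, where $Y_3$ is the linear form with $Y_3(k_1)=Y_3(g)=0$ and $Y_3(\zeta_3)=1$.

Let $\varepsilon_s=0$ at point sites and $\varepsilon_s=\varepsilon$ at vertex sites. During and between the visits of one half-turn,
$$X'=1-\chi+\chi\psi+O(\varepsilon_s+w),\qquad Y'=O(\varepsilon_s+w). \tag{15}$$
Moreover, by (9) and the description of the sites,
$$0<Y\le C,\qquad|X|\le\omega(\eta)Y,\qquad\|y'\|\le C/Y\qquad\text{if }\|y\|\le\eta\le2\eta_0. \tag{16}$$
Put $(\eta^+,\eta^-)=(\eta_1,\eta_2)$ at vertex sites and $(\eta^+,\eta^-)=(\eta_3,\eta_4)$ at point sites.

**Lemma 6.** A late piece of a half-turn that begins and ends in $\{\|y\|\le\eta^-\}$ stays in $\{\|y\|<\eta^+\}$. If a final half-turn visits the trap arbitrarily close to $T$, then $\|y\|<\eta^+$ at late times.

*Proof.* By (13) and (15), whenever $\|y\|\ge\eta^-$ we have
$$X'\ge(\eta^-)^2/2\ge|Y'|. \tag{17}$$
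Consider a piece on which $\|y\|\ge\eta^-$, with equality at both ends. Let $Y_0$ be the initial value of $Y$, and let $\Delta X$ be the increase of $X$. By (16) and (17), $\Delta X\le\omega(\eta^-)(2Y_0+\Delta X)$. Hence $\Delta X\le4\omega(\eta^-)Y_0$, and $Y\ge Y_0/2$ throughout.

Suppose that the piece reaches $\|y\|=\eta^+$. Then it spends a time of at least $\eta^+Y_0/C$ in $\eta^+/2\le\|y\|\le\eta^+$, where $X'\ge(\eta^+)^2/8$. This is impossible once $\omega(\eta^-)\ll(\eta^+)^3$, which proves the first claim.

For the second claim, it remains to exclude that (17) holds at all late times. If $\tau\to\infty$, then $X\to\infty$, contrary to (16). For type 3, both $X$ and $Y$ tend to zero, so (17) gives $|Y|\le|X|$. This also contradicts (16). ∎

### C. The Desired Position and the Entry Point

Let the neighbors rest at their desired positions. Near $x^*$ we have $y=z-z^*$ and
$$y'=\psi(y)g+Ky. \tag{18}$$
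The linearization $K-\mu g\ell$ has the eigenvalues of $K|_E$ together with $-\mu$. It is therefore Hurwitz, which proves the first statement of Proposition 1.

Let $\tilde g$ span $\ker K$, with $\ell(\tilde g)=1$. The only other equilibrium of (18) is $y^\dagger=\mu\tilde g/\|\tilde g\|^2$. The Jacobian there has determinant $\mu\det K|_E>0$ and negative trace. So it has eigenvalues on both sides of the imaginary axis.

Write $y=\sigma\tilde g+\tilde y$ with $\tilde y\in E$, and put $\psi_0(\sigma)=\|\tilde g\|^2\sigma^2-\mu\sigma$. For $\|y\|\le2\eta_3$,
$$\sigma'=\psi=\psi_0+O(\eta_3\|\tilde y\|),\qquad\tilde y'=K\tilde y+\psi\,(g-\tilde g).$$
Let $\Pi$ solve $K^\top\Pi+\Pi K=-I$ on $E$, and set
$$V=-\int_0^\sigma\psi_0+\gamma_0\,\tilde y^\top\Pi\tilde y .$$
Choose $\gamma_0>0$ small given $\varepsilon$, and then $\eta_3$ small. Young's inequality gives
$$V'\le-\tfrac12\big(\psi_0^2+\gamma_0\|\tilde y\|^2\big). \tag{19}$$

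To construct $z^\circ$, consider the upper law in (12) with $G^+\equiv(g_1,g_2)$. By (19), a nonconstant orbit that stays in $\|y\|\le\eta_3$ for all negative times comes from $y^\dagger$. Such orbits fill a null set, by Lemma 5 in reversed time. Hence some point in the basin of $x^*$, with $\|y\|<\eta_4$, has a backward orbit that reaches $\|y\|=\eta_3$.

By Lemma 6, this backward orbit does not return to $\|y\|\le\eta_4$. By (16) and (17), it then leaves the trap for good, at a distance $O(\eta_0)$ from $z^*$. It continues along $-g$ until $\varphi=0$. We define $z^\circ$ as its endpoint. Thus $z^\circ=z^*-\varphi^*g+O(\eta_0)$, and the forward orbit of $z^\circ$ converges to $z^*$ within $\Sigma^\circ\le\Sigma<\Sigma_1$.

In that range, the law does not involve $\delta$ or $\Lambda$. Continuous dependence and exponential stability therefore give $\delta_0>0$, independent of $\delta$ and $\Lambda$, with the following property.

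**(Capture)** A solution of type $\infty$ that reaches $\Sigma=\Sigma^\circ$ within $\delta_0$ of $z^\circ$, in a sufficiently late upper half-turn, converges to $x^*$.

### D. The Number of Half-Turns Is Finite

Suppose that a solution of type $\infty$, 1 or 2 makes infinitely many half-turns. At late times $\delta\le\Sigma\le\Sigma_2$. Hence $z_1+z_2\le C$, and $\max\{z_1,z_2\}$ stays in a compact interval that depends on $\delta$ but not on $\Lambda$.

In a lower half-turn, $W_1=W_2$, so $z_1-z_2$ changes by $O(w)$. Hence $z_1+z_2$ drops by at most a constant $C_\delta$ that is independent of $\Lambda$. By (6), for large $\Lambda$ the half-turn ends with $\Sigma\le2\delta$.

In the next upper half-turn, $W_1,W_2\ge0$ and $W_1+W_2\ge\Lambda$ as long as $\Sigma\le\Sigma^\circ-\delta$. If the level $\Sigma^\circ-\delta$ is not reached, then $z_1+z_2$ gains at least $\Lambda>C_\delta+1$. This cannot happen in every late turn. So the level is reached in arbitrarily late half-turns.

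When it is first reached in such a half-turn, we claim that
$$|\beta_i-\beta_i^\circ|\le5\delta,\qquad i=1,2. \tag{20}$$
Indeed, the perturbation $e$ has changed each $\beta_i$ by at most $\delta/2$ up to that time. Since $W_2=0$ for $2\delta\le\Sigma\le\beta_1^\circ$, we have $\beta_2\le3\delta$ when $\Sigma$ first equals $\beta_1^\circ$. From then on, $\beta_1\ge\beta_1^\circ-4\delta$. Since $W_1=0$ for $\beta_1^\circ+\delta\le\Sigma\le\Sigma^\circ-\delta$, we also have $\beta_1\le\beta_1^\circ+2\delta$. Now $\beta_2=\Sigma-\beta_1$ gives (20).

For types 1 and 2, one of the $\beta_i$ tends to zero, which contradicts (20).

For type $\infty$, follow the rest of this half-turn. If it visits the trap, then $W_1,W_2\ge0$ before the first visit, so by (20) the site is neither $a_1$ nor $a_2$. Thus $z$ is bounded at the last visit. After that visit, or after the time of (20) if there is none, we have $W_1,W_2\ge-1$ for a time of at most $2\pi$. So the half-turn ends with $z_1+z_2\ge-C$.

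The next upper half-turn then starts with $z_1+z_2\ge-C-C_\delta$. For large $\Lambda$, it reaches $\Sigma^\circ-\delta$ within time $\delta$, and (20) holds again. In the gap up to $\Sigma^\circ$ we have $W_1\ge0$ and $W_2\ge g_2$. The gap is therefore crossed in time $O(\delta)$, with changes $O(\delta)$ in both $\beta_i$.

The solution thus reaches $\Sigma^\circ$ within $O(\delta)$ of $z^\circ$. By (Capture), it converges to $x^*$ and makes no further turns. This is a contradiction.

### E. The Final Half-Turn

Every remaining solution has a final half-turn, and this half-turn visits the trap arbitrarily close to $T$. For type 3 this is the definition. For the other types it follows from $\tau\to\infty$ and from $\varphi'\ge\frac12$ outside the trap. By Lemma 6, the solution stays at one site, with $\|y\|<\eta^+$ at late times.

Where $\chi=1$, equation (9) gives
$$\frac{\partial u}{\partial x}=\|\rho\|\,F\Big[KM\big(\rho/\|\rho\|\big)+O(\|y\|+\mu)\Big]F^{-1}. \tag{21}$$
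We apply Lemma 5 on a ball around a point site, or on a truncated cone around the direction $-b_i$ at a vertex site. If $\|y\|\le\eta$ at late times, the solution lies in such a set, on which $y$, $F$ and $\rho/\|\rho\|$ vary by $O(\omega(\eta))$.

The neighbors have limits as $t\to T$. Countably many such sets therefore suffice, with rational time intervals and orientations from a countable dense set. The tolerance $\varsigma$ does not depend on the orientation.

*Twins.* The matrix $KM(\rho)$ has a positive eigenvalue, and $\eta_3,\mu$ are chosen after $\varepsilon$. By Lemma 5, these solutions form a null set.

*Vertices $a_2$ and $a_3$.* The matrix $k_1N_1M(\mathbf e_i)$ has the eigenvalue $L(\mathbf e_i)>0$. It differs from the bracket in (21) by $O(\omega(\eta_1)+\varepsilon+\mu)$. Lemma 5 again gives a null set.

*Vertex $a_1$.* Here the positive eigenvalue is only of order $\varepsilon$, so we must first confine the solution further. We have $\tau\to\infty$ and
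$$\ell(z)=\ell(\mathbf e_2)z_2+O(1),\qquad \ell(\mathbf e_2)>0 .$$
Thus $\ell(z)$ is bounded above, and it increases at a fixed positive rate whenever $\|y\|\ge\eta_4$. It follows that $\|y\|\le\eta_4$ at arbitrarily late times.

Between such times $\ell(z)$ increases, and $\exp(z_2)$ is comparable to $r_1/r_2$. Hence $r_1/r_2=O(\omega(\eta_4))$ at all late times. The same bound holds for $r_1/r_3$. It also holds for $\alpha-\arccos c_{23}^*$, because $\alpha$ converges. Therefore
$$y=\bar y(z_1,\varphi)+O(\omega(\eta_4)),$$
where $\bar y$ is a fixed smooth map. It vanishes at the site, and its derivative there is $M_1=M(\sin\xi^*\,\mathbf e_1)$.

Put $N=N_1y$ and $\lambda=-N_1M_1k_1>0$. The functions $X$ and $N_1\bar y$ are local coordinates for $(z_1,\varphi)$, because $X_1(k_1)=0$, $X_1(g)=1$ and $\lambda\ne0$. Write $N_2M_1=\gamma_1X_1+\gamma_2N_1M_1$. Evaluating on $k_1$ and $k_2$ gives
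$$\sin^2\xi^*\,Q(\mathbf e_1)=-\lambda\gamma_1X_1(k_2).$$
Put $\lambda_j=\gamma_jX_1(k_2)$ for $j=1,2$. Lemma 3(c) shows that $\lambda_1>0$. From (5), (9) and (10),
$$X'=\varepsilon(\lambda_1X+\lambda_2N)+O(X^2+N^2)+o,$$
$$N'=-\lambda N+O\big((\omega(\eta_1)+\varepsilon)(|X|+|N|)\big)+o,$$
where $o$ stands for $O(\omega(\eta_4)+\mu+w)$.

Fix $\gamma\in(0,1)$ with $\gamma|\lambda_2|\le\lambda_1/2$. This constant is independent of (13). On the curve $|N|=\gamma\max\{|X|,\eta_3\}$, we have $|N|'\le-\lambda|N|/2$ and $\gamma|X'|<\lambda|N|/2$. So the solution cannot leave the region $|N|\le\gamma\max\{|X|,\eta_3\}$.

Within that region, $XX'>0$ on $|X|=\eta_3$, since $\eta_3\ll\varepsilon$. Consequently, a solution that leaves the box $|X|\le\eta_3$, $|N|\le\gamma\eta_3$ never returns to it. Our solution is in the box whenever $\|y\|\le\eta_4$, so it stays there at all late times. Thus $\|y\|\le C\eta_3$, and Lemma 5 applied to $KM(\mathbf e_1)$ gives a null set.

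*The site $x^*$.* The solution is of type $\infty$, and $z-z^*$ satisfies (18) up to an exponentially decaying term. By (19) and Barbalat's lemma, it converges to $0$ or to $y^\dagger$. The second alternative has a null set of initial conditions, by Lemma 5. In the first alternative, the Hurwitz linearization and the exponentially decaying perturbation give exponential convergence. This proves Proposition 1. ∎
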